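# What Overidentification Certifies in Shift-Share Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overidentification tests can refute an identifying assumption. We show that in shift-share designs the randomness of the shocks can also let them replace it. Consider a constant effects shift-share regression with exogenous shocks of known distribution. If a model of the errors can be tested against omitted shift-share terms of a given size, then coefficients of that size can be detected by a test that remains valid when the model is false. The converse holds for centered Gaussian shocks in any dimension, and for a fixed number of shocks with a positive density. We then study instrumental variables designs with $p$ linearly independent shares and establish that: (i) A known bound on the conditional density of the shocks delivers finite sample coverage, although neither shares nor shocks need be exogenous. For fixed $p$ and i.i.d. units, the interval shrinks at the root-$n$ rate once any two shares are exogenous. (ii) When an unknown set of $k\ge2$ shares violates exogeneity by at most $\sigma$, the minimax error under this density bound has order $\sigma p^{k/(k-1)}/k$. Exogenous i.i.d. normal shocks replace $p$ by $\sqrt p$. Both rates are attained without knowledge of $k$ or $\sigma$.

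## 1 Introduction

A shift-share instrument averages sectoral "shocks" using exposure "shares" that vary across units. Its use is normally justified in one of two ways. Goldsmith-Pinkham et al. (2020) take every share to be exogenous. Adão et al. (2019) and Borusyak et al. (2022) take the shocks to be exogenous and numerous. Hahn et al. (2024) show that both strategies are overidentified, develop tests for them, and find evidence against both in the data of Autor et al. (2013). They also show that a just identified strategy drawing on shares and shocks together needs a long panel.

This paper asks what is gained when the overidentifying restrictions, or some of them, do hold in the data. The classical answer is discouraging. Overidentification tests cannot detect violations that are proportional to the first stage, and such violations bias the estimator (Newey, 1985). In a shift-share design, however, the first stage of the shares is determined by the shocks. A violation can hide only by lining up with a random vector, and the probability of that event can be bounded.

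Our first result turns this observation into an equivalence for shift-share regressions with exogenous shocks of known distribution. Take any share matrix and any model of the errors. One problem is to test the model when the coefficient is unknown. Another is to test the coefficient when the model may be false. Theorem 2.1 converts a solution of the first problem into a solution of the second at the same scale. For centered Gaussian shocks it also gives the converse, with bounds that do not depend on the dimension, the shares, or the model. In that case, the precision of a model can be had without assuming the model exactly to the extent that the model is overidentified.

Our remaining results concern instrumental variables designs with linearly independent shares, an unknown subset of which is exogenous. Theorem 3.1 assumes a bound on the conditional density of each shock and leaves its conditional mean unrestricted. It bounds the error of every estimator by a multiple of its overidentification statistic, simultaneously over all sets of two or more shares. The resulting identification strategy uses one cross section, and its coverage relies on neither exogeneity assumption. Theorem 3.2 improves the bound for independent symmetric shocks with a bounded first moment. Theorem 3.3 shows that both bounds are minimax up to constants for every number of exogenous shares from two to $p$.

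The closest antecedent is Andrews et al. (2026). Their intervals have width proportional to the square root of a $J$-statistic, and cover on average over rotation invariant priors on the misspecification; see also Kolesár et al. (2015) and Jeong and Rothenhäusler (2025). We hold the misspecification fixed and obtain the randomness from the design. Chen and Santos (2018) link local overidentification to testability and to differences in efficiency among regular estimators. Our equivalence instead links it to inference outside the model and imposes no regularity on the model. Randomization tests for these designs appear in Alvarez et al. (2022) and Borusyak and Hull (2023).

Existing methods for invalid instruments need a majority, a plurality, or a known number of valid instruments for coverage (Guo et al., 2018; Kang et al., 2022; Guo, 2023). Apfel (2024) applies such methods to shares. In our analysis, the number of valid shares affects only length. Gao and Xu (2026) allow endogenous shocks whose means align with the leading singular vectors of the share matrix, whereas our density bound does not restrict the means. That bound is borrowed from smoothed analysis (Spielman and Teng, 2004).

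With exogenous shocks, our problem is related to regression with oblivious outliers. There the rate $\sqrt p/k$ is known when $k$ is of larger order than $\sqrt p$ (d'Orsi et al., 2021; see also Compton and Schramm, 2026). Chierichetti et al. (2014) obtain the exponent $k/(2k-2)$, up to logarithms, as an upper bound for estimating the common mean of heteroskedastic normal variables. We use their idea of seeking a tight cluster near a median. Our bounds cover every $k\ge2$, lose no logarithms, and are attained by confidence sets valid for all errors.

Section 2 establishes the equivalence, and Section 3 studies an unknown set of exogenous shares. Section 4 concludes. All proofs are in the Appendix.

## 2 Overidentification and Inference

Let $Y\in\mathbb R^n$ collect the outcomes and let $S$ be an arbitrary fixed $n\times p$ matrix of shares, with any controls partialled out. The shocks $\mathcal Z\in\mathbb R^p$ have a known distribution $F$ and are independent of the errors $\varepsilon\in\mathbb R^n$. The researcher draws placebo shocks $\tilde{\mathcal Z}\sim F$ independently of everything else. We consider

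$$Y=\beta S\mathcal Z+\gamma S\tilde{\mathcal Z}+\varepsilon. \tag{1}$$

The regression of interest has $\gamma=0$. Other values of $\gamma$ describe errors that contain an omitted shift-share term.

A *model* is any nonempty set $\mathcal Q$ of distributions for $\varepsilon$. It may impose exogeneity of some shares, clustering, a factor structure, or a parametric likelihood. We write $E_{Q,\beta,\gamma}$ for expectations under (1) when $\varepsilon\sim Q$. A test is a measurable function into $[0,1]$ that gives the probability of rejection.

### 2.1 Two Testing Problems

The first problem is to test the model with $\beta$ as a nuisance parameter. For $\Delta>0$, let $\mathsf O(\Delta)$ be the infimum of the numbers $a$ for which some test $\psi(Y,\mathcal Z,\tilde{\mathcal Z})$ satisfies

$$E_{Q,\beta,0}[\psi]\le a,\qquad \frac1{2\Delta}\int_{-\Delta}^{\Delta}E_{Q,\beta,\gamma}[1-\psi]\,d\gamma\le a \tag{2}$$

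for all $Q\in\mathcal Q$ and $|\beta|\le\Delta$. Omnibus overidentification tests, which ignore $\tilde{\mathcal Z}$, are a special case. A small $\mathsf O(\Delta)$ means that the model is overidentified at scale $\Delta$.

The second problem is to test $\beta=0$ without relying on the model. Let $\mathsf I(\Delta)$ be the infimum of the numbers $a$ for which some test $\phi(Y,\mathcal Z)$ satisfies

$$\sup_{e\in\mathbb R^n}E[\phi(e,\mathcal Z)]\le a,\qquad \sup_{Q\in\mathcal Q}\frac1{2\Delta}\int_{-\Delta}^{\Delta}E_{Q,\beta,0}[1-\phi]\,d\beta\le a. \tag{3}$$

The model enters only the power requirement. Inverting $\phi(Y-bS\mathcal Z,\mathcal Z)$ over $b$ gives a confidence set with coverage at least $1-a$ for every error vector. When the model is true, this set occupies an expected fraction at most $a$ of $[\beta-\Delta,\beta+\Delta]$.

### 2.2 Their Equivalence

Our first theorem shows that each problem can be reduced to the other.

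**Theorem 2.1.** *Let $n$, $p$, $S$, $\mathcal Q$, and $\Delta>0$ be arbitrary.*

*(i) For every $F$,*
$$\mathsf I(\Delta)\le\sqrt{6\,\mathsf O(2\Delta)}.$$

*(ii) If $F$ is a centered Gaussian distribution, then*
$$\mathsf O(\Delta)\le 4\left\{\log\frac1{2\,\mathsf I(2\Delta)}\right\}^{-1/4}.$$

Both parts are constructive. For part (i), we run the overidentification test on the actual shocks and then exchange the roles of the actual and placebo shocks. We reject when the actual shocks win nearly all such comparisons. Validity follows from a tournament argument of the kind used by Barber et al. (2021) and Guan (2024).

For part (ii), we ask whether the actual shocks stand out among their rotations toward the placebo. The difficulty is that $\phi$ may reject at almost all of these rotations. We therefore rank shock vectors by their depth inside the rejection region of $\phi$, and use hypercontractivity to show that the ranking is fine enough.

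The next corollary expresses the theorem in terms of rates.

**Corollary 2.1.** *Consider any sequence of designs, models, and scales $\Delta_n$. Suppose either that every $F$ is centered Gaussian, or that $p$ and $F$ are fixed and $F$ has an almost everywhere positive density. Then $\mathsf O(c\Delta_n)\to0$ for all $c>0$ if and only if $\mathsf I(c\Delta_n)\to0$ for all $c>0$.*

We call $\Delta_n$ *certifiable* when these equivalent conditions hold. The equivalence is useful because one side is often elementary. For example, it determines what can be certified when shares are exogenous and errors are normal, even if $p>n$.

**Corollary 2.2.** *Let $F=N(0,I_p)$ and $\mathcal Q=\{N(0,V)\}$ with $V$ nonsingular. Let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $S'V^{-1}S$. Then $\Delta_n$ is certifiable if and only if $\Delta_n^2\sum_{j\ge2}\ell_j\to\infty$.*

A researcher who maintains this model has Fisher information $\sum_{j\ge1}\ell_j$. In terms of rates, dropping the model therefore costs the largest eigenvalue. Everything is lost when the model is just identified, and nothing is lost when no single direction dominates.

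**Remark 2.1.** Part (i) also applies to i.i.d. shocks with an unknown distribution: condition on their order statistics and draw placebos by permutation. Part (ii) does need some restriction on $F$. Take $n=p=S=1$, $\varepsilon=0$, and $\log\mathcal Z$ uniform on $[0,N]$ with $N\to\infty$. Rejecting when $|\log|Y/\mathcal Z||\le\sqrt N$ shows that $\mathsf I(\Delta)\to0$. Yet $\tilde{\mathcal Z}/\mathcal Z\le e^{-\sqrt N}$ with probability tending to $1/2$. On that event the omitted term amounts to a negligible shift in $\beta$, so $\mathsf O(\Delta)\not\to0$. We do not know whether part (ii) extends to well behaved independent non-Gaussian shocks when $p$ grows. ∎

## 3 Identification Without Exogeneity?

We now allow the regressor to be endogenous and no longer require the distribution of the shocks to be known. Suppose that

$$Y_i=X_i\beta+W_i'\gamma_{\mathtt s}+\varepsilon_i,\qquad X_i=\mathcal Z'\Lambda S_i+W_i'\gamma_{\mathtt f}+\eta_i, \tag{4}$$

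where $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$. We condition on $\mathcal G_n=\{S_i,W_i,\varepsilon_i,\eta_i\}_{i=1}^n$.

Let $y,x,\nu,\xi\in\mathbb R^p$ be the coefficients on $S_i$ in the least squares regressions of $Y_i,X_i,\varepsilon_i,\eta_i$ on $(S_i,W_i)$. The vectors $y$ and $x$ are observed, and

$$y_j=\beta x_j+\nu_j,\qquad x_j=\lambda_j\mathcal Z_j+\xi_j. \tag{5}$$

The term $\nu_j$ combines the endogeneity of share $j$ with sampling error. We call share $j$ exogenous if its coefficient in the population projection of $\varepsilon_i$ on $(S_i,W_i)$ is zero. In that case $\nu_j=O_P(n^{-1/2})$, provided $p$ is fixed and the $(S_i,W_i,\varepsilon_i)$ are i.i.d. with finite fourth moments and no collinearity among the regressors.

Let $|\nu|_{(k)}$ be the $k$th smallest of the $|\nu_j|$, and define

$$\rho_k(M)=\frac{M^{k/(k-1)}}{k}.$$

### 3.1 Unpredictable Shocks

We begin with an assumption that does not require exogeneity of either shares or shocks.

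**Assumption 3.1.** *(i) $p\ge2$ and the matrix with rows $(S_i',W_i')$ has full column rank. (ii) For each $j$, the distribution of $x_j$ given $\mathcal G_n$ and $\{x_l\}_{l\ne j}$ has a density bounded by $K$.*

If shares sum to one and $W_i$ contains an intercept, one share is omitted to satisfy part (i). Part (ii) says that no shock can be predicted too well. Suppose, for instance, that $\Lambda=I_p$ and $\mathcal Z=m+u$, with $u\sim N(0,s^2I_p)$ independent of $(m,\mathcal G_n)$. Then $K=1/(s\sqrt{2\pi})$, however large $m$ is and however it depends on the errors. The assumption retains an exclusion restriction, since it rules out a direct effect of the Bartik instrument such as $\varepsilon_i=S_i'\mathcal Z$.

Let $q_1,\dots,q_p$ be positive weights that sum to at most one. For a set $A$ of $k\ge2$ sectors and $\alpha\in(0,1)$, define

$$D_A(t)=\max_{j\in A}|y_j-tx_j|,\qquad c_A=6K\left(\frac{3}{\alpha\,(k-1)!\prod_{j\in A}q_j}\right)^{1/(k-1)}.$$

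Here $D_A(t)$ is a max-type overidentification statistic for the shares in $A$, evaluated at a candidate estimate $t$. Since $(k-1)!\ge\{(k-1)/e\}^{k-1}$, we have

$$c_A\le\frac{98K}{\alpha k}\prod_{j\in A}q_j^{-1/(k-1)}. \tag{6}$$

Our next result shows that this statistic bounds the estimation error.

**Theorem 3.1.** *Let Assumption 3.1 hold and let the weights be $\mathcal G_n$-measurable. With probability at least $1-\alpha$ given $\mathcal G_n$,*

$$|t-\beta|\le c_AD_A(t)\quad\text{for all }t\in\mathbb R\text{ and all }A\text{ with }|A|\ge2. \tag{7}$$

*More generally, suppose $y_j=\bar\beta_jx_j+\nu_j$ with $\bar\beta_j$ and $\nu_j$ both $\mathcal G_n$-measurable. Then (7) holds with $|t-\beta|$ replaced by the distance from $t$ to the convex hull of $\{\bar\beta_j\}_{j\in A}$.*

Because the bound is simultaneous, both the estimator and the set of shares may be chosen after seeing the data. Setting $q_j=1/p$, we obtain the interval

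$$\hat C_1=\bigcap_{|A|\ge2}\ \bigcap_{t\in\mathbb R}\big[t-c_AD_A(t),\ t+c_AD_A(t)\big].$$

It has coverage at least $1-\alpha$ for every $\nu$. Taking $t=\beta$ and using (6) shows that, in every sample,

$$\sup_{b\in\hat C_1}|b-\beta|\le\frac{98K}{\alpha}\min_{2\le k\le p}|\nu|_{(k)}\,\rho_k(p). \tag{8}$$

Under the fixed $p$ sampling conditions above, $\hat C_1$ therefore shrinks at the root-$n$ rate whenever two shares are exogenous. The researcher need not know which two. If no share is exogenous, the interval may be wide but still covers.

**Remark 3.1.** Computation does not require a search over subsets. Only the $k$ smallest residuals matter at each $t$, and the $k$th smallest is minimized at a point of the form $(y_j\pm y_l)/(x_j\pm x_l)$. Using only these points preserves coverage and gives a length of at most twice the right side of (8).

The constants are conservative. With $p=20$ and $\alpha=0.05$, $c_A$ is about $22K$ for $k=20$ and equals $144{,}000K$ for $k=2$. Small sets of shares are thus informative only when they agree very closely. ∎

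The second part of Theorem 3.1 speaks to heterogeneous effects. Hahn et al. (2024) show that two stage least squares can weight such effects negatively when shares are correlated or shocks are negatively correlated. The same statistic limits how far this can move an estimate from a positively weighted average.

**Corollary 3.1.** *Replace $(\beta,\Lambda)$ in (4) by $(\beta_i,\Lambda_i)$, with diagonal entries $\lambda_{ij}>0$, and include these variables in $\mathcal G_n$. Suppose that:*

*(i) $p$ is fixed and $\mathcal Z=O_P(1)$;*

*(ii) $(S_i,W_i,\beta_i,\Lambda_i)$ are i.i.d. and bounded, $(\beta_i,\Lambda_i)$ is independent of $(S_i,W_i)$, and $(S_i,W_i)$ has a nonsingular second moment matrix;*

*(iii) Assumption 3.1 holds with probability tending to one over $\mathcal G_n$.*

*Let $\bar\beta_j=E[\lambda_{ij}\beta_i]/E[\lambda_{ij}]$. Then there is an $e_n=O_P(n^{-1/2})$ such that, with probability at least $1-\alpha-o(1)$, every $t$ lies within $c_A\{D_A(t)+e_n\}$ of a convex combination of $\{\bar\beta_j\}_{j\in A}$, for every $A$ with $|A|\ge2$.*

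### 3.2 Exogenous Shocks

We next determine what exogeneity of the shocks adds.

**Assumption 3.2.** *Given $\mathcal G_n$, the shocks are independent and symmetric about zero, and $\lambda_j>0$ for all $j$.*

Let $R_j(b)$ be the rank of $|y_j-bx_j|$ in increasing order, with ties broken by index. Define

$$q_j(b)=\frac{\sqrt p}{\{\sqrt p+R_j(b)\}^2}.$$

These weights sum to at most one. Let $c_A(b)$ denote $c_A$ computed with these weights at level $\alpha/2$. We let $\hat C_2$ be the set of $b$ satisfying both

$$\sup_{u\in\mathbb R}\Big|\sum_{j=1}^p\mathrm{sign}(\mathcal Z_j)1\{y_j-bx_j>u\}\Big|\le\sqrt{2p/\alpha} \tag{9}$$

and

$$|t-b|\le c_A(b)D_A(t)\quad\text{for all }t\text{ and all }A\text{ with }|A|\ge2. \tag{10}$$

Condition (9) uses the orthogonality of the shocks to nonlinear functions of the errors, a source of overidentification emphasized by Hahn et al. (2024).

**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, $P(\beta\in\hat C_2\mid\mathcal G_n)\ge1-\alpha$. Suppose also that $E[|x_j|\mid\mathcal G_n]\le\Xi/K$ for all $j$. Then for each $\zeta>0$ there is a constant $C$, depending only on $(\alpha,\zeta,\Xi)$, such that with probability at least $1-\zeta$ given $\mathcal G_n$,*

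$$\sup_{b\in\hat C_2}|b-\beta|\le CK\min_{2\le k\le p}|\nu|_{(k)}\,\rho_k(\sqrt p). \tag{11}$$

The two conditions complement each other. A false value $b$ can satisfy (9) only if no more than a multiple of $\sqrt p$ sectors have residuals of order $|b-\beta|$. Accidental agreement then needs to be ruled out among about $\sqrt p$ sectors instead of $p$.

### 3.3 Optimality

Neither (8) nor (11) can be improved in order, even by a point estimator that knows $k$ and a bound on $|\nu|_{(k)}$. We set $K=1$, since other values follow by rescaling the shocks.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Fix shares and controls satisfying Assumption 3.1(i), and let $X_i=S_i'\mathcal Z$ and $Y_i=\beta X_i+S_i'\nu$. Take any $2\le k\le p$, any $\sigma>0$, and any estimator $\hat\beta$.*

*(i) There are $\beta$, a fixed $\nu$ with $|\nu|_{(k)}\le\sigma$, and independent shocks with densities bounded by one, such that*
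$$P\big(|\hat\beta-\beta|\ge c\sigma\rho_k(p)\big)\ge1/4.$$

*(ii) If $\mathcal Z\sim N(0,I_p)$, there are $\beta$ and a fixed $\nu$ with $|\nu|_{(k)}\le\sigma$ such that*
$$P\big(|\hat\beta-\beta|\ge c\sigma\rho_k(\sqrt p)\big)\ge1/4.$$

Table 1 summarizes the resulting rates.

**Table 1.** Order of the minimax error when $|\nu|_{(k)}\le\sigma$ and $K=1$

| Shocks | General $k$ | $k=2$ | $k\ge\max\{2,\log p\}$ | $k=p$ |
|---|---|---|---|---|
| Bounded conditional density | $\sigma p^{k/(k-1)}/k$ | $\sigma p^2$ | $\sigma p/k$ | $\sigma$ |
| Exogenous, standard normal | $\sigma p^{k/(2k-2)}/k$ | $\sigma p$ | $\sigma\sqrt p/k$ | $\sigma/\sqrt p$ |

Through Theorem 2.1, the second row also gives the detection boundary for overidentification tests of this model, in the sense of (2).

**Corollary 3.2.** *In the setting of Section 2, let $F=N(0,I_p)$, let $S$ have full column rank, and let $2\le k\le p$ and $\sigma>0$. Let $\mathcal Q$ contain all distributions under which $\nu=(S'S)^{-1}S'\varepsilon$ satisfies $|\nu|_{(k)}\le\sigma$. Then $\Delta_n$ is certifiable if and only if $\Delta_n/\{\sigma\rho_k(\sqrt p)\}\to\infty$.*

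## 4 Summary and Recommendations

Random shocks make it unlikely that overidentifying restrictions hold by accident at a wrong value of the coefficient. This has several consequences for practice:

- With exogenous shocks of known distribution, a model of the errors can be used for power alone. Any overidentification test of the model can be converted into a test of the shift-share coefficient whose size does not depend on the model.
- When the shocks may be confounded, a rejection based on all shares need not end the analysis. Agreement within any subset bounds the error through (7), and the bound accounts for the search over subsets.
- The constant $K$ is an assumption about unobservables, so results should be reported for a range of values. The bound in (7) is linear in $K$.
- The intervals of Section 3 require linearly independent shares. They are optimal in rate, but their constants have not been optimized.

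# Appendix

## A.1 Proofs for Section 2

*Proof of Theorem 2.1(i).* Let $\psi$ satisfy (2) at scale $2\Delta$ for some $a>0$. Define

$$g(y,z,z')=\frac1{2\Delta}\int_{-\Delta}^{\Delta}\psi(y+tSz,z,z')\,dt,\qquad \mathsf p(y,z)=2F\{z':g(y,z,z')\ge g(y,z',z)\}.$$

We first show that $\mathsf p$ is a valid p-value. Fix $y$ and let $B=\{z:\mathsf p(y,z)\le\alpha\}$. Every pair $(z,z')$ satisfies $g(y,z,z')\ge g(y,z',z)$ in at least one of its two orders. Integrating over $B\times B$ gives

$$F(B)^2\le\int_B\mathsf p(y,z)\,dF(z)\le\alpha F(B).$$

Hence $\phi=1\{\mathsf p\le\alpha\}$ has size at most $\alpha$ for every error vector.

Now let $Y=\beta S\mathcal Z+\varepsilon$ with $\varepsilon\sim Q\in\mathcal Q$ and $|\beta|\le\Delta$. Since $|\beta+t|\le2\Delta$, the size condition in (2) gives $E[g(Y,\mathcal Z,\tilde{\mathcal Z})]\le a$.

The triple $(Y+tS\tilde{\mathcal Z},\tilde{\mathcal Z},\mathcal Z)$ follows (1) with coefficients $(t,\beta)$. By the power condition in (2), the average of $E[1-g(Y,\tilde{\mathcal Z},\mathcal Z)]$ over $\beta\in[-\Delta,\Delta]$ is therefore at most $2a$.

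For $u,v\in[0,1]$ we have $1\{u\ge v\}\le u+(1-v)$. The average of $E[\mathsf p(Y,\mathcal Z)]$ is thus at most $6a$. By Markov's inequality, the average type II error of $\phi$ is at most $6a/\alpha$. Setting $\alpha=\sqrt{6a}$ completes the proof. ∎

*Proof of Theorem 2.1(ii).* If $\mathsf I(2\Delta)=1/2$, which is its largest possible value, the bound is infinite. Otherwise, a linear change of coordinates on the support of $F$ lets us assume that $F$ is standard normal. Let $\phi$ satisfy (3) at scale $2\Delta$ with $0<a<1/2$, and set

$$L=\log\frac1{2a},\qquad h=\frac2{\sqrt L},\qquad B_y=\{z:\phi(y,z)>1/2\}.$$

Then $F(B_y)\le e^{-L}$ for every $y$. For a pair $(z,z')$, write

$$z_\theta=z\cos\theta+z'\sin\theta,\qquad z'_\theta=-z\sin\theta+z'\cos\theta.$$

Let $T(z,B)=P(z_\Theta\in B)$, where $z'\sim F$ and $\Theta$ is independent and uniform on $[0,2\pi)$. For each $z$, the measure $T(z,\cdot)$ is absolutely continuous with respect to $F$.

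*Step 1: Depth.* We peel $B_y$ as in the core decomposition of a graph (Seidman, 1983). Set

$$B_y^0=B_y,\qquad B_y^{l+1}=\{z\in B_y^l:T(z,B_y^l)>h\},\qquad B_y^\infty=\bigcap_lB_y^l.$$

Every $z\in B_y^\infty$ satisfies $T(z,B_y^\infty)\ge h$. Lemma A.1 below then gives

$$hF(B_y^\infty)\le\frac{2}{\sqrt{\pi L}}F(B_y^\infty),$$

so $F(B_y^\infty)=0$. By absolute continuity, $T(z,B_y^\infty)=0$ for every $z$. Hence $B_y^\infty$ is empty.

The depth $d_y(z)=\sum_{l\ge0}1\{z\in B_y^l\}$ is therefore finite. It is jointly measurable in $(y,z)$ by Fubini's theorem. If $z\in B_y$ has depth $l+1$, then $\{d_y\ge d_y(z)\}=B_y^l$ and $z\notin B_y^{l+1}$. It follows that

$$T\big(z,\{d_y\ge d_y(z)\}\big)\le h\quad\text{for all }z\in B_y. \tag{A.1}$$

*Step 2: A rotation test.* Let $s=\sqrt h/2$ and define

$$v(y,z,z')=\frac1{2\pi}\int_0^{2\pi}1\{d_y(z_\theta)\ge d_y(z)\}\,d\theta,\qquad\psi_0=1\{v>s\}.$$

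When $\gamma=0$, the placebo is independent of $(Y,\mathcal Z)$. By (A.1) and Markov's inequality,

$$E_{Q,\beta,0}[\psi_0]\le P(\mathcal Z\notin B_Y)+h/s\le2E_{Q,\beta,0}[1-\phi]+2\sqrt h. \tag{A.2}$$

Next fix $(y,z,z')$. The value $v(y,z_\theta,z'_\theta)$ is the fraction of angles whose depth is at least the depth at $\theta$. The fraction of $\theta$ at which this value is at most $s$ is therefore at most $s$.

Let $(\beta,\gamma)=(r\cos\theta,-r\sin\theta)$. By rotation invariance, $(Y,\mathcal Z,\tilde{\mathcal Z})$ has the same distribution as $(\varepsilon+rS\mathcal Z,\mathcal Z_\theta,\tilde{\mathcal Z}_\theta)$. The first entry of the latter triple does not depend on $\theta$. Hence the average of $E_{Q,\beta,\gamma}[1-\psi_0]$ over any circle centered at the origin is at most $s$. The same is then true over any centered disc.

*Step 3: Uniformity in $\beta$.* Define

$$\psi(y,z,z')=\frac1{2\Delta}\int_{-\Delta}^{\Delta}\psi_0(y+tSz,z,z')\,dt,$$

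and let $|\beta|\le\Delta$. The interval $[\beta-\Delta,\beta+\Delta]$ lies in $[-2\Delta,2\Delta]$ and has half its length. By (A.2) and (3), the size of $\psi$ is at most $4a+2\sqrt h$.

The square $[\beta-\Delta,\beta+\Delta]\times[-\Delta,\Delta]$ lies in the centered disc of radius $\sqrt5\Delta$. The average type II error of $\psi$ is thus at most $5\pi s/4\le2\sqrt h$. Finally,

$$4a+2\sqrt h=2e^{-L}+2\sqrt2L^{-1/4}\le4L^{-1/4}.$$

The claim follows by letting $a$ decrease to $\mathsf I(2\Delta)$. ∎

*Proof of Corollary 2.1.* The Gaussian case is immediate from Theorem 2.1. In the other case, $F^{\otimes2}$ and $N(0,I_p)^{\otimes2}$ are fixed and mutually absolutely continuous. Call them $P_1$ and $P_2$, in either order. For any function $f$ into $[0,1]$ and any $\Gamma>0$,

$$\int f\,dP_1\le\Gamma\int f\,dP_2+P_1(dP_1/dP_2>\Gamma).$$

Each error probability in (2) and (3) is an integral of this form, and the last term vanishes as $\Gamma\to\infty$. Hence $\mathsf O$ tends to zero under $F$ if and only if it does so under $N(0,I_p)$, and likewise for $\mathsf I$. ∎

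*Proof of Corollary 2.2.* Let $H=S'V^{-1}S$, $\tau=\sum_{j\ge2}\ell_j$, and $J=\min_r\|H^{1/2}(\tilde{\mathcal Z}-r\mathcal Z)\|^2$.

Suppose $\Delta_n^2\tau\to\infty$. Given the shocks, the generalized least squares $t$-statistic for $\gamma$ is $N(\gamma\sqrt J,1)$ for every $\beta$. Given $\mathcal Z$, the variable $J$ is a nonnegative Gaussian quadratic form with mean

$$\mathrm{tr}(H)-\frac{\mathcal Z'H^2\mathcal Z}{\mathcal Z'H\mathcal Z}\ge\tau.$$

Therefore $E[e^{-\Delta_n^2J}]\le(1+2\Delta_n^2\tau)^{-1/2}\to0$, so $\Delta_n^2J\to\infty$ in probability. The $t$-test with a slowly diverging critical value shows that $\mathsf O(c\Delta_n)\to0$ for every $c>0$.

Suppose instead that $\Delta_n^2\tau\le C$ along a subsequence. Work in the eigenbasis of $H$ and set $r=\tilde{\mathcal Z}_1/\mathcal Z_1$. Since $P(|r|\le1/2)>1/4$, Markov's inequality shows that the event

$$|r|\le1/2,\qquad\sum_{j\ge2}\ell_j(\tilde{\mathcal Z}_j-r\mathcal Z_j)^2\le5\tau$$

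has probability at least $1/6$.

On this event, and for $|\gamma|\le\Delta_n$, the conditional distributions of $Y$ at $(\beta,\gamma)$ and $(\beta+r\gamma,0)$ are normal at Mahalanobis distance at most $\sqrt{5C}$. The two conditional error probabilities of any test then sum to at least some $c_0>0$. Average over $|\beta|\le\Delta_n/2$ and $|\gamma|\le\Delta_n$. The average rejection probability at $(\beta+r\gamma,0)$ is at most twice its average over all null values in $[-\Delta_n,\Delta_n]$. Hence $3\mathsf O(\Delta_n)\ge c_0/6$. ∎

**Lemma A.1.** *If $F$ is standard normal and $F(B)\le e^{-L}$ for some $L>0$, then*
$$\int_BT(z,B)\,dF(z)\le\frac{2F(B)}{\sqrt{\pi L}}.$$

*Proof.* Let $G$ and $G'$ be jointly normal standard vectors with cross covariance $\rho I$. Gaussian hypercontractivity (Nelson, 1973) gives

$$E[f_1(G)f_2(G')]\le\|f_1\|_{1+|\rho|}\|f_2\|_{1+|\rho|},$$

where negative $\rho$ is handled by replacing $G'$ with $-G'$. Taking $f_1=f_2=1_B$ yields

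$$P(G\in B,G'\in B)\le F(B)\exp\Big\{-L\frac{1-|\rho|}{1+|\rho|}\Big\}.$$

For $\rho=\cos\theta$ with $\theta\in[0,\pi/2]$, the fraction equals $\tan^2(\theta/2)\ge\theta^2/4$. Averaging over $\Theta$ bounds the integral by

$$F(B)\,\frac2\pi\int_0^\infty e^{-L\theta^2/4}\,d\theta=\frac{2F(B)}{\sqrt{\pi L}}.\qquad∎$$

## A.2 Proofs for Section 3.1

*Proof of Theorem 3.1.* We prove the general statement conditionally on $\mathcal G_n$. Fix $A$ with $|A|=k\ge2$, and let $I_A$ be the convex hull of $\{\bar\beta_j\}_{j\in A}$. Changing the signs of $(x_j,y_j,\nu_j)$ where needed, we may assume $\nu_j\ge0$.

Suppose that $\mathrm{dist}(t,I_A)>c_AD_A(t)$. Then $t\notin I_A$, and for each $j\in A$,

$$\Big|x_j-\frac{\nu_j}{t-\bar\beta_j}\Big|=\frac{|y_j-tx_j|}{|t-\bar\beta_j|}<\frac1{c_A}.$$

Consider the vectors $(\nu_j/(t-\bar\beta_j))_{j\in A}$ for $t\notin I_A$. On each side of $I_A$, all coordinates are nonincreasing in $t$. They are nonpositive on the left and nonnegative on the right. These vectors are therefore totally ordered coordinatewise.

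By Lemma A.2 below, the probability of a violation for $A$ is at most

$$3k(3K/c_A)^{k-1}=\alpha\,2^{-(k-1)}k!\prod_{j\in A}q_j.$$

We also have $\sum_{|A|=k}k!\prod_{j\in A}q_j\le(\sum_jq_j)^k\le1$. Summing over $A$ and over $k\ge2$ gives a total of at most $\alpha$. ∎

*Proof of Corollary 3.1.* We can write $x=\hat M\mathcal Z+\xi$ and $y=\hat N\mathcal Z+\tilde\xi$, where $\hat M,\hat N,\xi,\tilde\xi$ are $\mathcal G_n$-measurable. Column $l$ of $\hat M$ holds the coefficients on $S_i$ from regressing $\lambda_{il}S_{il}$ on $(S_i,W_i)$. Column $l$ of $\hat N$ does the same for $\beta_i\lambda_{il}S_{il}$.

By independence and boundedness, $\hat M$ and $\hat N$ differ from $\mathrm{diag}(E[\lambda_{ij}])$ and $\mathrm{diag}(E[\beta_i\lambda_{ij}])$ by $O_P(n^{-1/2})$. Hence

$$u=\{\hat N-\mathrm{diag}(\bar\beta_j)\hat M\}\mathcal Z=O_P(n^{-1/2}),\qquad y_j-u_j=\bar\beta_jx_j+(\tilde\xi_j-\bar\beta_j\xi_j).$$

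Apply Theorem 3.1 to $(y-u,x)$ and set $e_n=\|u\|_\infty$. ∎

**Lemma A.2.** *Suppose each coordinate of a random vector $x\in\mathbb R^k$ has a conditional density, given the others, bounded by $K$. Let $\Gamma\subset\mathbb R^k$ be totally ordered coordinatewise. Then for every $\epsilon>0$,*
$$P\big(\|x-g\|_\infty<\epsilon\text{ for some }g\in\Gamma\big)\le3k(3K\epsilon)^{k-1}.$$

*Proof.* The integer vectors $m=\lfloor g/\epsilon\rfloor$, for $g\in\Gamma$, form a totally ordered set $\mathcal M$. The event is covered by the boxes $\prod_jI(m_j)$ with $m\in\mathcal M$, where $I(l)=((l-1)\epsilon,(l+2)\epsilon)$.

Coordinate sums embed $\mathcal M$ in the integers, so every nonminimal element has an immediate predecessor. For such an element $m$, choose a coordinate $j(m)$ in which it exceeds its predecessor. For a minimal element, take $j(m)=1$. In both cases $m$ is the least element of $\mathcal M$ whose coordinate $j(m)$ equals $m_{j(m)}$. The map $m\mapsto(j(m),m_{j(m)})$ is therefore injective.

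Conditioning successively on the other coordinates shows that the box of $m$ has probability at most

$$(3K\epsilon)^{k-1}P\big(x_{j(m)}\in I(m_{j(m)})\big).$$

Each real number belongs to at most three of the intervals $I(l)$. Thus $\sum_j\sum_lP(x_j\in I(l))\le3k$, and the lemma follows. ∎

## A.3 Proofs for Section 3.2

*Proof of Theorem 3.2.* All probabilities are conditional on $\mathcal G_n$.

*Step 1: Coverage.* At $b=\beta$ the residuals equal the fixed vector $\nu$. The sums in (9) are then partial sums of independent symmetric signs taken in a fixed order. By Kolmogorov's inequality, (9) fails with probability at most $\alpha/2$. The weights $q_j(\beta)$ are $\mathcal G_n$-measurable, so by Theorem 3.1, (10) fails with probability at most $\alpha/2$.

*Step 2: A uniform bound.* Rescale so that $K=1$. Let $k$ attain the minimum in (11), and set $\sigma=|\nu|_{(k)}$. Let $A$ be a fixed set of $k$ sectors with $|\nu_j|\le\sigma$. For $\delta=\beta-b$, write

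$$r_j=\nu_j+\delta x_j=m_j+\delta w_j,\qquad m_j=\nu_j+\delta\xi_j,\qquad w_j=\lambda_j\mathcal Z_j.$$

Let $N(a)=\#\{j:|r_j|\le a\}$.

We use the following standard bound. For $p$ independent points, not necessarily identically distributed, the expected supremum of the centered counts over a VC class of sets is at most a constant times $\sqrt p$. The constant depends only on the VC dimension. This follows from symmetrization together with Theorem 2.6.4 and Corollary 2.2.8 in van der Vaart and Wellner (1996).

Apply it to half-planes and strips in the coordinates $(\nu_j,x_j)$, intersected with either sign of $w_j$. Together with Markov's inequality, it gives an event of probability at least $1-\zeta$ on which two properties hold:

- For all $(\delta,u,a)$, the sum in (9) and $N(a)$ are within $C_0\sqrt p$ of their expectations, where $C_0$ depends only on $\zeta$.
- The average $\bar x=k^{-1}\sum_{j\in A}|x_j|$ is at most $2\Xi/\zeta$.

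We work on this event and take any $b\in\hat C_2$ with $\delta\ne0$. Expectations below treat $\delta$ as fixed.

*Step 3: Few residuals are small.* By symmetry and continuity of $w_j$,

$$E[\mathrm{sign}(w_j)1\{r_j>u\}]=\tfrac12\,\mathrm{sign}(\delta)\,P(|\delta w_j|>|m_j-u|).$$

Condition (9) therefore implies that, for all $u$,

$$G(u)\equiv\sum_jP(|\delta w_j|>|m_j-u|)\le G^*\equiv2\big(\sqrt{2/\alpha}+C_0\big)\sqrt p.$$

The density bound gives $P(|w_j|>1/4)\ge1/2$. Any interval of length $|\delta|/2$ thus contains at most $2G^*$ of the $m_j$. Moreover, sectors with $m_j>a$ contribute at most $G(a)$ to $E[N(a)]$, and those with $m_j<-a$ contribute at most $G(-a)$. Hence

$$E[N(a)]\le2G^*(1+4a/|\delta|)+2G^*.$$

For a constant $C_1$ depending only on $(\alpha,\zeta)$, we conclude that

$$N(a)\le C_1\sqrt p\,(1+a/|\delta|)\quad\text{for all }a\ge0. \tag{A.3}$$

*Step 4: Conclusion.* Suppose first that $|\delta|<\sigma$. At least $k/2$ sectors in $A$ have $|x_j|\le2\bar x$, and hence $|r_j|\le\sigma(1+2\bar x)$. By (A.3),

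$$k/2\le C_1\sqrt p\,(2+2\bar x)\,\sigma/|\delta|.$$

This gives $|\delta|\le C\sigma\sqrt p/k\le C\sigma\rho_k(\sqrt p)$.

Suppose instead that $|\delta|\ge\sigma$. For $j\in A$ we have $|r_j|\le|\delta|(1+|x_j|)$, so (A.3) gives

$$R_j(b)\le N(|r_j|)\le C_1\sqrt p\,(2+|x_j|).$$

The inequality of arithmetic and geometric means, with $2k/(k-1)\le4$, yields

$$\prod_{j\in A}q_j(b)^{-1/(k-1)}\le p^{k/(2k-2)}\{1+C_1(2+\bar x)\}^4.$$

Now apply (10) with $t=\beta$ and use (6). We obtain $|\delta|\le c_A(b)\sigma\le C\sigma\rho_k(\sqrt p)$. ∎

## A.4 Proofs for Section 3.3

*Proof of Theorem 3.3.* The data are equivalent to $(x,y)$, with $x=\mathcal Z$. Let $M=p$ in part (i) and $M=\sqrt p$ in part (ii). Fix any $0<\delta\le c\sigma\rho_k(M)$.

We construct two mixtures $P_+$ and $P_-$ under which $\beta\ge\delta$ and $\beta\le-\delta$, respectively. They have three properties:

- Each distribution of the data is within total variation distance $0.1$ of a common distribution $P_0$.
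- Under each, $|\nu|_{(k)}\le\sigma$ with probability at least $0.9$.
- Given the mixing variables, which include $(\beta,\nu)$, the shocks have a distribution allowed by the theorem.

The first property implies that $|\hat\beta-\beta|\ge\delta$ has probability at least $0.4$ under one of the mixtures. By the second, this event holds jointly with $|\nu|_{(k)}\le\sigma$ with probability at least $0.3$. Conditioning on the mixing variables then proves the theorem.

*Case 1: $k>p/16$.* Here $M^{1/(k-1)}\le(16k)^{1/(k-1)}\le32$, so $\delta\le512\,c\,\sigma M/p$.

For part (i), let $\beta=\pm\delta$, and let all the variables $y_j-\delta x_j$ and $y_j+\delta x_j$ be independent and uniform on $[-\sigma,\sigma]$. The data have the same distribution for both signs. Given $\nu$, the $x_j$ are independent and uniform with density $\delta/\sigma$, which is at most one for small $c$.

For part (ii), let $\pm\beta$ be uniform on $[\delta,2\delta]$. Independently, let the $\nu_j$ be i.i.d. with density $f(u)=\sigma^{-1}\cos^2(\pi u/2\sigma)$ on $[-\sigma,\sigma]$. Let $P_0$ be the distribution at $\beta=0$. For any $s$,

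$$\int\big\{\sqrt{f(u-s)}-\sqrt{f(u)}\big\}^2du\le s^2\int\{(\sqrt f)'\}^2=\frac{\pi^2s^2}{4\sigma^2}.$$

Squared Hellinger distance is subadditive over independent coordinates. The total variation distance from $P_0$ is therefore at most $\pi\delta\sqrt p/\sigma\le512\pi c$, which is below $0.1$ for small $c$.

*Case 2: $k\le p/16$.* For an absolute constant $B\ge4$ to be chosen, define

$$L=\frac{B\delta p}{M},\qquad w=\frac{kL}{p\sigma}=\frac{Bk\delta}{M\sigma}\le BcM^{1/(k-1)}.$$

Let $\mu_0=N(0,1)\otimes N(0,L^2)$ be a distribution for $(x_j,y_j)$, and let $P_0=\mu_0^{\otimes p}$. For $|b|\le2\delta\le L/2$, define two further distributions:

- In part (i), $\mu_b=\mu_0$. In part (ii), $\mu_b$ makes $x_j\sim N(0,1)$ and $y_j-bx_j\sim N(0,L^2)$ independent.
- In both parts, $\kappa_b$ makes $x_j\sim N(0,1)$ and $y_j-bx_j\sim U[-\sigma,\sigma]$ independent.

These distributions are allowed when $\beta=b$. The only nontrivial case is $\mu_b$ in part (i). There, $x_j$ given $\nu_j=y_j-bx_j$ is normal with variance $L^2/(L^2+b^2)\ge4/5$, so its density is below one.

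Under $P_\pm$, let $\pm\beta$ be uniform on $[\delta,2\delta]$. If $w>1/20$, draw a uniformly random set $A$ of $k$ sectors. Otherwise let $A$ be empty. Given $(\beta,A)$, sectors are independent, with distribution $\kappa_\beta$ in $A$ and $\mu_\beta$ outside it.

When $w>1/20$, the constraint on $\nu$ holds surely. When $w\le1/20$, each $\nu_j$ is centered normal given $\beta$, with variance at most $2L^2$, and $\sigma/L\ge20k/p$. Thus

$$P(|\nu_j|\le\sigma\mid\beta)\ge P(|N(0,1)|\le14k/p)\ge8k/p.$$

The number of such sectors is binomial with mean at least $8k\ge16$. By Chebyshev's inequality, it is below $k$ with probability less than $0.1$.

It remains to bound the distance from $P_0$. For distributions $\mu$ and $\mu'$ of a single sector, write

$$\langle\mu,\mu'\rangle=\int\frac{d\mu}{d\mu_0}\frac{d\mu'}{d\mu_0}\,d\mu_0.$$

Let $(b,A)$ and $(b',A')$ be independent draws of $(\beta,A)$. Then $1+\chi^2(P_\pm,P_0)$ is the expected product of these inner products over the $p$ sectors.

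Consider first a sector outside $A\cap A'$. In part (i) its factor equals one. In part (ii) we may assume by symmetry that the second distribution is $\mu_{b'}$. The factor is then

$$E\exp\{(b'x_jy_j-b'^2x_j^2/2)/L^2\},\qquad y_j=bx_j+\nu_j,$$

with $\nu_j$ independent of $x_j$. If $A$ is nonempty, then $L/\sigma=wp/k\ge4/5$, so $\sigma\le2L$. Both possible distributions of $\nu_j$ therefore satisfy $E[e^{s\nu_j}]\le e^{2s^2L^2}$. The factor is at most

$$E\big[e^{10\delta^2x_j^2/L^2}\big]=\Big(1-\frac{20}{B^2p}\Big)^{-1/2}\le e^{20/(B^2p)}.$$

Together, these sectors contribute at most $e^{20/B^2}$. This completes the bound when $w\le1/20$.

Now let $w>1/20$ and consider a sector in $A\cap A'$. Using $b^2/L^2\le1/4$ and $\sigma\le2L$, we obtain

$$\langle\kappa_b,\kappa_{b'}\rangle\le\frac{\sqrt{2\pi}L}{2\sigma}E\Big[e^{(b^2x_j^2+\sigma^2)/L^2}1\{|x_j||b-b'|\le2\sigma\}\Big]\le\frac{CL}{\sigma}U,$$

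where $U=\min\{1,\sigma/|b-b'|\}$ and $C$ is absolute. For any $h\ge0$ and any fixed $A$,

$$E\big[h^{|A\cap A'|}\big]\le\sum_{J\subseteq A}h^{|J|}P(J\subseteq A')\le(1+hk/p)^k.$$

Consequently,

$$1+\chi^2(P_\pm,P_0)\le e^{20/B^2}E\big[(1+CwU)^k\big].$$

The density of $b-b'$ is at most $1/\delta$, so $E[U^2]\le4\sigma/\delta$. Set $\tau=4(1+Cw)^k\sigma/\delta$. In the binomial expansion, the terms of degree two and higher have total expectation at most $\tau$. By the Cauchy–Schwarz inequality and $k^2\le4\binom k2$, the linear term has expectation at most $2\sqrt\tau$. Hence

$$1+\chi^2(P_\pm,P_0)\le e^{20/B^2}(1+\sqrt\tau)^2.$$

Finally, let $C'=C+20$, so that $1+Cw\le C'w$. Since $\sigma/\delta=Bk/(Mw)$ and $w\le BcM^{1/(k-1)}$,

$$\tau\le\frac{4BC'k(C'w)^{k-1}}{M}\le4BC'k(BC'c)^{k-1}\le8(BC')^2c$$

whenever $BC'c\le1/2$. Choose $B$ large and then $c$ small, so that $\chi^2(P_\pm,P_0)\le0.04$. Total variation distance is at most $\sqrt{\chi^2}/2\le0.1$, as required. ∎

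*Proof of Corollary 3.2.* Write $\rho=\rho_k(\sqrt p)$. By Corollary 2.1 it suffices to study $\mathsf I$.

Consider the test that rejects when $0\notin\hat C_2$, with $K=1$. By Theorem 3.2 with $\zeta=\alpha$, it has size at most $\alpha$. Its average type II error at scale $\Delta$ is at most $\alpha+C\sigma\rho/\Delta$, where $C$ depends only on $\alpha$. Since $\alpha$ is arbitrary, this proves sufficiency.

For necessity, take the mixture $P_+$ from the proof of Theorem 3.3(ii) with $\delta=\min\{\Delta_n/2,\,c\sigma\rho\}$. Under $P_0$, the outcome is independent of the shocks. A test satisfying (3) therefore rejects with probability at most $a+0.1$ under $P_+$.

Under $P_+$, the vector $\nu$ is independent of $(\beta,\mathcal Z)$ and satisfies the model with probability at least $0.9$. For some $Q\in\mathcal Q$, the average type II error over $[\delta,2\delta]$ is thus at least $0.8-a$. It follows that

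$$a\ge(0.8-a)\frac{\delta}{2\Delta_n}.$$

Hence $\mathsf I(\Delta_n)$ is bounded away from zero along any subsequence on which $\Delta_n/(\sigma\rho)$ is bounded. ∎

## References

Adão, R., M. Kolesár, and E. Morales (2019). Shift-share designs: Theory and inference. *Quarterly Journal of Economics*.

Alvarez, L., B. Ferman, and R. Oliveira (2022). Randomization inference tests for shift-share designs. arXiv:2206.00999.

Andrews, I., H. Barnhard, and J. Carlson (2026). True and pseudo-true parameters. arXiv:2604.15563.

Apfel, N. (2024). Relaxing the exclusion restriction in shift-share instrumental variable estimation. *Journal of the Royal Statistical Society A*.

Autor, D., D. Dorn, and G. Hanson (2013). The China syndrome: Local labor market effects of import competition in the United States. *American Economic Review*.

Barber, R. F., E. Candès, A. Ramdas, and R. Tibshirani (2021). Predictive inference with the jackknife+. *Annals of Statistics*.

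Borusyak, K., and P. Hull (2023). Nonrandom exposure to exogenous shocks. *Econometrica*.

Borusyak, K., P. Hull, and X. Jaravel (2022). Quasi-experimental shift-share research designs. *Review of Economic Studies*.

Chen, X., and A. Santos (2018). Overidentification in regular models. *Econometrica*.

Chierichetti, F., A. Dasgupta, R. Kumar, and S. Lattanzi (2014). Learning entangled single-sample Gaussians. *Symposium on Discrete Algorithms*.

Compton, S., and T. Schramm (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

d'Orsi, T., G. Novikov, and D. Steurer (2021). Consistent regression when oblivious outliers overwhelm. *International Conference on Machine Learning*.

Gao, M., and M. Xu (2026). Spectrally residualized shift-share instruments. arXiv:2612.36073.

Goldsmith-Pinkham, P., I. Sorkin, and H. Swift (2020). Bartik instruments: What, when, why, and how. *American Economic Review*.

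Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. *Annals of Statistics*.

Guo, Z. (2023). Causal inference with invalid instruments: Post-selection problems and a solution using searching and sampling. *Journal of the Royal Statistical Society B*.

Guo, Z., H. Kang, T. T. Cai, and D. Small (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *Journal of the Royal Statistical Society B*.

Hahn, J., G. Kuersteiner, A. Santos, and W. Willigrod (2024). Overidentification in shift-share designs. arXiv:2404.17049.

Jeong, Y., and D. Rothenhäusler (2025). Calibrated inference: Statistical inference that accounts for both sampling uncertainty and distributional uncertainty. *Journal of Machine Learning Research*.

Kang, H., Y. Lee, T. T. Cai, and D. Small (2022). Two robust tools for inference about causal effects with invalid instruments. *Biometrics*.

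Kolesár, M., R. Chetty, J. Friedman, E. Glaeser, and G. Imbens (2015). Identification and inference with many invalid instruments. *Journal of Business and Economic Statistics*.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*.

Newey, W. (1985). Generalized method of moments specification testing. *Journal of Econometrics*.

Seidman, S. (1983). Network structure and minimum degree. *Social Networks*.

Spielman, D., and S.-H. Teng (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*.

van der Vaart, A., and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
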